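# A square-root law for underestimating Lipschitz optimal value functions of all-quadratic problems via semialgebraic cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabl and Bomze showed that the optimal value function of a compact, nonconvex all-quadratic problem (QCQP) is the supremum of quadratic cuts obtained from a copositive dual. They also showed that the constraint $X=xx^{\mathsf T}$ behind these cuts may be reduced to its diagonal. We study how far such economies can be taken. For a Lipschitz value function of $d$ variables, $O(\varepsilon^{-d})$ cuts always give uniform accuracy $\varepsilon$. We prove that no semialgebraic family of cuts with $M$ parameters, whatever their shape, lowers the worst-case exponent by more than $\sqrt M+16M^{2/5}$. For quadratic cuts derived from $m$ linear combinations of the equations $X=xx^{\mathsf T}$, the limit is $\sqrt m+1/2$, already on bilinear programs. Conversely, for every positive integer $s\le d/2$ we give $s^2$ combinations that lower the exponent by $s$. Hence the second bound is sharp up to an additive constant for $m\le d^2/4$. The first is asymptotically sharp for $d\ll M\le d^2/4$, where quadratic cuts are asymptotically optimal among all semialgebraic families.

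## 1 Introduction

Decomposition methods address problems of the form
$$\inf_{x\in\mathbb R^d}\{f_0(x)+\phi(x): x\in\mathcal F_0\},\tag{1}$$
in which $\phi$ is the optimal value of an inner problem,
$$\phi(x):=\inf_y\{f(x,y):(x,y)\in\mathcal F\}.\tag{2}$$
They replace $\phi$ by the maximum of finitely many underestimators, called cuts. We consider the case where (2) is a QCQP, $\mathcal F$ is compact, and $\phi$ is Lipschitz on its domain.

Gabl and Bomze [5] represent $\phi$ exactly by a completely positive program. Its matrix variable is linked to $x$ by the equations $X=xx^{\mathsf T}$, whose multipliers form the quadratic part of a cut. The $d$ diagonal equations already suffice for exactness, so one may hope to work with much smaller cuts. One may also hope that a different, nonquadratic shape would make better use of the same number of coefficients.

To assess both hopes, we count the cuts needed for uniform accuracy $\varepsilon$. One steep paraboloid at each point of an $\varepsilon$-net gives $O(\varepsilon^{-d})$. We call the amount by which a family of cuts lowers this exponent, in the worst case over $\phi$, its *saving*. Our results are as follows.

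- Quadratic cuts derived from $m$ aggregated linking equations save at most $\sqrt m+1/2$ (Theorem 7). The diagonal equations save at most $1$.
- Every semialgebraic family of cuts with $M$ parameters saves at most $\sqrt M+16M^{2/5}$ (Theorem 8). The cuts may be nonsmooth, discontinuous or of any fixed degree. Thus a saving proportional to $d$ requires $\Omega(d^2)$ parameters, the order used by the full lifting in [5].
- For $1\le s\le d/2$, an explicit system of $s^2$ equations, modelled on Hermitian matrices, saves at least $s$ (Theorem 10). This matches the first bound up to an additive constant for $m\le d^2/4$, and the second up to a factor $1+o(1)$ for $d\ll M\le d^2/4$.

All instances are fixed as $\varepsilon\to0$, and constants may depend on them.

### 1.1 Relation to prior work

The results of [5] are qualitative, and the closest counts of cuts that we know concern prescribed families. Zhang and Sun [18] prove iteration bounds of order $\varepsilon^{-d}$ for generalized conjugacy cuts on general Lipschitz value functions. Gaubert, McEneaney and Qu [6], building on Gruber [7], obtain the order $\varepsilon^{-d/2}$ for smooth semiconvex functions and quadratics with one fixed Hessian. Pirani [14] counts gradient cuts for convex quadratics. Further families are proposed in [1, 3], and a hierarchy of increasingly flexible quadratic underestimators appears in [16]. We are not aware of an earlier bound that covers all semialgebraic families of a given dimension.

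Several of our tools are borrowed. Bounding the region served by a cut through a determinant is the method of [6, 7]. Our genericity argument is a parameter count of the kind that gives the Ledermann bound in factor analysis [15]. The upper bound uses the Lipschitz stratifications and flows of Mostowski and Parusiński [10, 12, 13], and the covering argument for slowly varying metrics [9, Section 1.4].

## 2 Preliminaries, definitions, and notation

We write $\mathcal S^d$ for the symmetric $d\times d$ matrices, $\bullet$ for the Frobenius product, $|\cdot|$ for Euclidean and Frobenius norms, and $|x|_H^2:=x^{\mathsf T}Hx$. The $i$-th largest singular value of the restriction of $U$ to a subspace $T$ is $\sigma_i(U|T)$. It is zero if $i$ exceeds the rank. Subspaces are identified with their orthogonal projectors.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or on the point or cut under consideration. We write $a\asymp b$ for $ca\le b\le Ca$. Semialgebraic choice, dimension theory and $C^1$ cell decomposition in families are used freely [2, 4].

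### 2.1 Main assumptions

**Assumption 1.** The function $f$ is quadratic, and $\mathcal F$ is nonempty, compact and described by finitely many quadratic equations and inequalities.

**Assumption 2.** The function $\phi$ is Lipschitz on $\operatorname{dom}\phi$.

We call such $\phi$ *admissible*. Some regularity is necessary. For example, $\min\{-y:xy=0,\ 0\le y\le1\}$ jumps at $x=0$, so finitely many quadratics cannot approximate it arbitrarily well on $[-1,1]$.

**Proposition 1.** *The admissible functions are exactly the Lipschitz semialgebraic functions with nonempty compact domain.*

*Proof.* Admissible functions are semialgebraic by quantifier elimination. Conversely, a compact semialgebraic graph can be written as $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with polynomials $p_{ij}$ [2, Theorem 2.7.2]. Introduce variables for the monomials, defined recursively by quadratic equations. Add variables $\zeta_i$ with $\zeta_i^2=\zeta_i$ and $\sum_i\zeta_i=1$. The constraints $\zeta_ip_{ij}\ge0$ are now quadratic, and the feasible set is compact. Minimize the last coordinate of the graph. ∎

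### 2.2 Cut families and linking equations

A *family with $M$ parameters* is a collection $\mathcal Q$ of functions $q_\omega:\mathbb R^d\to\mathbb R\cup\{-\infty\}$, $\omega\in\Omega$. Here $\Omega$ and $\{(\omega,x,t):t\le q_\omega(x)\}$ are semialgebraic, and $\dim\Omega\le M$.

A member is *valid* if $q_\omega\le\phi$ on $\operatorname{dom}\phi$. It *serves* $x$ if it is valid and $q_\omega(x)\ge\phi(x)-\varepsilon$. Let $N_{\mathcal Q}(\phi,\varepsilon)$ be the least number of members that together serve $\operatorname{dom}\phi$, possibly infinite. The *saving* of $\mathcal Q$ is
$$\operatorname{sav}(\mathcal Q):=d-\sup_{\phi\text{ admissible}}\ \limsup_{\varepsilon\to0}\frac{\log N_{\mathcal Q}(\phi,\varepsilon)}{\log(1/\varepsilon)}.$$

Let $\mathcal G(\mathcal F)$ be the convex hull of the matrices $zz^{\mathsf T}$ with $z=(1,x,y)$ and $(x,y)\in\mathcal F$. Write $f(x,y)=Q\bullet zz^{\mathsf T}$, and let $x_P,X_P$ be the blocks of $P\in\mathcal G(\mathcal F)$ that correspond to $x$ and $xx^{\mathsf T}$. By [5, Theorem 7],
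$$\phi(x)=\inf\{Q\bullet P:\ P\in\mathcal G(\mathcal F),\ x_P=x,\ X_P=xx^{\mathsf T}\}.$$
Given a subspace $\mathcal W\subseteq\mathcal S^d$ with basis $W_1,\dots,W_m$, replace the last constraint by the $m$ *linking equations*
$$W_i\bullet(X_P-xx^{\mathsf T})=0,\qquad i=1,\dots,m.\tag{3}$$
Since $X_P-xx^{\mathsf T}\succeq0$, the representation stays exact whenever $\mathcal W$ contains a positive definite matrix.

Dualizing (3) and $x_P=x$ produces the cuts
$$\nu+w^{\mathsf T}x+x^{\mathsf T}Wx,\qquad W\in\mathcal W,\tag{4}$$
with $\nu\le\min_{P\in\mathcal G(\mathcal F)}(Q\bullet P-w^{\mathsf T}x_P-W\bullet X_P)$. These are exactly the valid functions of the form (4); compare [5, Theorem 8]. We denote the family (4) by $\mathcal Q(\mathcal W)$. It has $m+d+1$ parameters.

### 2.3 Semialgebraic geometry prerequisites

The first proposition says that a small family of subspaces cannot adapt to generic matrices, even approximately.

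**Proposition 2.** *Let $\mathcal T$ be a semialgebraic set of $J$-tuples of subspaces of $\mathbb R^n$ with $\dim\mathcal T\le M$, and let $0\le r<b$ be integers. For almost all $U_1,\dots,U_J\in\mathbb R^{b\times n}$ there is $\eta>0$ such that, for all $(T_1,\dots,T_J)\in\mathcal T$,*
$$\max_j\sigma_{r+1}(U_j|T_j)\le\eta\quad\Longrightarrow\quad(b-r)\sum_j(\dim T_j-r)_+\le M.$$

*Proof.* Let $\mathcal T'$ be the closure of the set of tuples in $\mathcal T$ that violate the last inequality. It is compact, has dimension at most $M$, and all its members violate the inequality.

For a fixed member, the conditions $\operatorname{rank}(U_j|T_j)\le r$ for all $j$ define a set of codimension $(b-r)\sum_j(\dim T_j-r)_+>M$. The union of these sets over $\mathcal T'$ therefore has positive codimension. For matrices outside this union, $\max_j\sigma_{r+1}(U_j|T_j)$ is positive and continuous on $\mathcal T'$. Take $\eta$ below its minimum. ∎

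**Proposition 3.** *Let $S^0,\dots,S^{n-1}\subseteq\mathbb R^n$ belong to a fixed semialgebraic family, with $\dim S^j\le j$. Let $t_1\ge\dots\ge t_n>0$. The set of points within $t_j$ of $S^{j-1}$ for every $j$ has volume at most $Ct_1\cdots t_n$.*

*Proof.* For $t\le t'$, the part of $S^j$ in a ball of radius $t'$ is covered by $C(t'/t)^j$ balls of radius $t$ [17, Corollary 5.7]. Our set is covered by $C$ balls of radius $2t_1$. Its part in any ball of radius $2t_j$ is covered by $C(t_j/t_{j+1})^j$ balls of radius $2t_{j+1}$. So its volume is at most $Ct_n^n\prod_{j<n}(t_j/t_{j+1})^j=Ct_1\cdots t_n$. ∎

A *$(\Lambda,\delta)$-disc* of a set $\mathcal Z$ is a ball of radius $\Lambda\delta$ in an affine subspace, all of whose points have distance at most $\delta$ from $\mathcal Z$. Its *direction* is the parallel linear subspace.

**Proposition 4.** *Fix $\Lambda\ge1$ and a semialgebraic family of sets $\mathcal Z\subseteq[-1,1]^n$. Let $t_1\ge\dots\ge t_n>0$. If there is no $l$ for which $\mathcal Z$ has an $l$-dimensional $(\Lambda,t_l)$-disc, then $\operatorname{vol}\mathcal Z\le Ct_1\cdots t_n$.*

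*Proof.* Put $S^n=\operatorname{cl}\mathcal Z$. Given a compact $S^l$ of dimension at most $l$, split it into finitely many $C^1$ cells such that the tangent projectors $\Pi_a$ vary by at most $1/\Lambda$ on each $l$-dimensional cell. For this, refine any $C^1$ cell decomposition by a finite partition of the Grassmannian. Let $S^{l-1}$ be the closure of the union of the lower-dimensional cells and the frontiers of the others. The construction is uniform in the family.

Suppose $p\in S^l$ has distance greater than $\Lambda t_l$ from $S^{l-1}$. Let $h$ be tangent at $p$ with $|h|\le\Lambda t_l$. A solution of $\dot a=\Pi_ah$, $a(0)=p$, exists in the cell of $p$ until time $1$, because it cannot reach the frontier. It satisfies $|a(1)-p-h|\le|h|/\Lambda\le t_l$. This gives a forbidden disc.

Hence $S^l$ lies within $\Lambda t_l$ of $S^{l-1}$, and $\mathcal Z$ lies within $n\Lambda t_l$ of $S^{l-1}$. Apply Proposition 3. ∎

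Only the upper bound needs the next result. Consider closed sets $S^0\subseteq\dots\subseteq S^d$, where $S^0$ is finite and each stratum $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Let $T_a$ be the tangent space at $a$ of the stratum containing $a$, with $T_a=\{0\}$ on $S^0$. A vector field $V$ is *tangent* if $V(a)\in T_a$ wherever it is defined.

**Theorem 5 (Lipschitz stratification).** *Every compact semialgebraic set $\Gamma$ of dimension $d$ has such a filtration by semialgebraic sets, with $S^d=\Gamma$, for which the following holds provided $S^0\ne\emptyset$. Whenever $S^{j-1}\subseteq\mathcal A\subseteq S^j$, every $L$-Lipschitz tangent field on $\mathcal A$ extends to a $CL$-Lipschitz tangent field on $\Gamma$.*

Existence is proved in [13], and with semialgebraic strata in [8, 11]. The extension property is [12, Proposition 1.5], applied to one skeleton after another.

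A Lipschitz tangent field on $\Gamma$ has a flow for all times, and this flow preserves the strata. Indeed, trajectories exist locally within each stratum and are unique by Gronwall's inequality, so they cannot reach another stratum.

## 3 Lower bounds based on generic position

### 3.1 Quadratic cuts via bilinear programs

For an invertible $U\in\mathbb R^{d\times d}$ with rows $u_i^{\mathsf T}$, consider the admissible function
$$\phi_U(x):=\min\{y^{\mathsf T}Ux:y\in[-1,1]^d\}=-\|Ux\|_1,\qquad\|Ux\|_\infty\le5.$$

**Proposition 6.** *Let $t_1,\dots,t_d\in[\varepsilon,1]$ and $\mathcal P=\{x:0\le u_i^{\mathsf T}x\le t_i\text{ for all }i\}$. Suppose a quadratic $q$ with quadratic part $-x^{\mathsf T}Hx$ serves some point of $\mathcal P$ for $\phi_U$. Then $H\succeq u_iu_i^{\mathsf T}/(8t_i)$ for all $i$. Moreover, the part of $\mathcal P$ served by $q$ has volume at most $C\varepsilon^{d/2}(\det H)^{-1/2}$.*

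*Proof.* Let $x\in\mathcal P$ be served, and let $\|Uh\|_\infty\le4$. Validity at $x\pm h$ gives, for each $i$,
$$h^{\mathsf T}Hh=q(x)-\frac{q(x+h)+q(x-h)}2\ \ge\ \sum_j(|u_j^{\mathsf T}h|-u_j^{\mathsf T}x)_+-\varepsilon\ \ge\ |u_i^{\mathsf T}h|-2t_i.$$
Normalize $\|Uh\|_\infty=4$, so that $h^{\mathsf T}Hh\ge2$. If $|u_i^{\mathsf T}h|\le4t_i$, this is at least $(u_i^{\mathsf T}h)^2/(8t_i)$. Otherwise shrink $h$ until $|u_i^{\mathsf T}h|=4t_i$. Then $h^{\mathsf T}Hh\ge2t_i=(u_i^{\mathsf T}h)^2/(8t_i)$. This proves the first claim, and hence $H\succ0$.

On $\mathcal P$, the function $\phi_U-q$ is a nonnegative quadratic with quadratic part $H$. Evaluating it at two served points $x,x'$ and their midpoint gives $|x-x'|_H^2\le4\varepsilon$. The volume bound follows. ∎

**Theorem 7.** *Let $\mathcal W\subseteq\mathcal S^d$ have dimension $m\ge1$. For almost every $U$ there is $c>0$ such that*
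$$N_{\mathcal Q(\mathcal W)}(\phi_U,\varepsilon)\ge c\,\varepsilon^{-(d-\sqrt m-1/2)}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* Choose an integer $K\ge1$ with $K(K-1)\le m-1\le K(K+1)$. Then $K\le d$. Select semialgebraically an orthonormal eigenbasis for each unit matrix in $\mathcal W$, and use it also for the positive multiples of that matrix.

Consider the $K$-tuples of subspaces spanned by subsets of one such basis. They form a set of dimension at most $m-1$. Apply Proposition 2 with $b=1$ and $r=0$ to the rows $u_1^{\mathsf T},\dots,u_K^{\mathsf T}$, obtaining $\eta$.

Put $t_i=\varepsilon^{i/K}$ for $i\le K$, and $t_i=1$ otherwise. Then $\operatorname{vol}\mathcal P\asymp\varepsilon^{(K+1)/2}$. Let $H\in\mathcal W$ belong to a cut serving a point of $\mathcal P$. For $i\le K$, let $T_i$ be spanned by its eigenvectors with eigenvalue at most $\eta^2/(8t_i)$. Proposition 6 gives $\sigma_1(u_i^{\mathsf T}|T_i)\le\eta$, whence
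$$\sum_{i\le K}\dim T_i\le m-1.$$

An eigenvalue counted in exactly $a$ of the $T_i$ is at least $c\,\varepsilon^{-1+a/K}$. For $a<K$ this holds because it is not counted in $T_{K-a}$. For $a=K$ it holds because $H\succeq U^{\mathsf T}U/(8d)$. Thus $\det H\ge c\,\varepsilon^{-d+(m-1)/K}$, and the cut serves a volume of at most $C\varepsilon^{d-(m-1)/(2K)}$ in $\mathcal P$.

The number of cuts is therefore at least $c\,\varepsilon^{-d+(K+1)/2+(m-1)/(2K)}$. Finally, write $m-1=K^2+e$ with $|e|\le K$. Then
$$\Big(\frac K2+\frac{m-1}{2K}\Big)^2=m-1+\frac{e^2}{4K^2}<m.\qquad∎$$

**Example 1.** Let $\mathcal W$ consist of the diagonal matrices, as in [5, Theorem 7]. Take $u_1=(1,\dots,1)^{\mathsf T}$, $t_1=\varepsilon$, and all other $t_i=1$. Proposition 6 gives $H_{jj}\ge1/(8\varepsilon)$ for every $j$. Each cut serves a volume $O(\varepsilon^d)$, while $\operatorname{vol}\mathcal P\asymp\varepsilon$. So the diagonal equations save at most $1$.

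*Remark.* Taking all $t_i=1$ shows that quadratic cuts never save more than $d/2$. This explains the restriction to $m\le d^2/4$ below.

### 3.2 Arbitrary cuts via curved ridges

A general cut has no Hessian to estimate. We instead construct a function that attains its maximum on a thin curved ridge. The superlevel sets of valid cuts must stay close to this ridge, although they come from a family chosen without knowledge of it.

**Theorem 8.** *For every family $\mathcal Q$ with $M\ge1$ parameters there are an admissible $\phi$ and $c>0$ such that*
$$N_{\mathcal Q}(\phi,\varepsilon)\ge c\,\varepsilon^{-(d-\sqrt M-16M^{2/5})}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* Put
$$J=\lceil M^{1/10}\rceil,\qquad r=\lceil M^{3/10}\rceil,\qquad k=\lceil4M^{2/5}\rceil,\qquad b=r+\lceil\sqrt M/J\rceil.$$
Let $n=d-1-k$ and $D=\dim\mathcal S^{r+1}$, so that $kD>M+1$. If $n\le Jb$, then $d\le\sqrt M+12M^{2/5}$ and the claim is trivial. So assume $n>Jb$.

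We use variables $x=(\theta,z,v)\in[0,1]\times[-1,1]^n\times[-1,1]^k$. Accuracy $\varepsilon$ will be tested on the slice where $\theta^J=\varepsilon$. For $\theta>0$ define
$$\mathcal Y_{\omega,\theta}=\{(z,v)\in[-1,1]^{n+k}:q_\omega(\theta,z,v)\ge-\varepsilon\},$$
and let $\mathcal Z_{\omega,\theta}$ be its projection onto $z$. We consider only pairs $(\omega,\theta)$ for which these sets are nonempty. Put $\delta_j=\sqrt{\varepsilon\theta^j}$ for $j=0,\dots,J$.

**Step 1: generic directions.** For each $(\omega,\theta)$ and $\Lambda\ge1$, let $\ell_j$ be the largest dimension of a $(\Lambda,\delta_j)$-disc of $\mathcal Z_{\omega,\theta}$. Select semialgebraically the direction $T_j$ of such a disc. The tuples $(T_1,\dots,T_J)$ form a set of dimension at most $M+2$.

Choose $U_1,\dots,U_J\in\mathbb R^{b\times n}$ and $\eta$ as in Proposition 2, with all $Jb$ rows independent. Complete them by a block $U_0$ to an invertible matrix $U$. After scaling $U$ and $\eta$, all the sets
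$$\mathcal P_\theta=\{z:|U_jz|\le\theta^j\text{ for }j=0,\dots,J\}$$
lie in $[-1,1]^n$. We have $\operatorname{vol}\mathcal P_\theta\asymp\varepsilon^{b(J+1)/2}$.

**Step 2: generic curvature.** Define the lifting
$$\psi_\theta(z,v)=\Big(v,\ \big(\theta^{-j}U_jzz^{\mathsf T}U_j^{\mathsf T}\big)_{j=0}^J\Big).$$
Let $\mathcal C_{\omega,\theta}$ be the closed convex hull of $\pm\psi_\theta(\mathcal Y_{\omega,\theta})$. Let $\varrho_{\omega,\theta}\ge0$ be the largest radius of a $D$-dimensional ball centred at $0$ and contained in $\mathcal C_{\omega,\theta}$. Select semialgebraically a $D$-dimensional subspace $E_{\omega,\theta}$ containing such a ball.

These subspaces form a set of dimension at most $M+1<kD$. Apply Proposition 2 with a single matrix, $k$ rows and rank threshold $0$. For almost every linear map $G$ from the lifted space to $\mathbb R^k$, we obtain
$$\sigma_1(G|E_{\omega,\theta})\ge c\quad\text{for all }(\omega,\theta).\tag{5}$$
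Choose such a $G$ close to the projection onto the component $v$. On $\mathcal P_\theta$, the other components of $\psi_\theta$ have norm at most $1$. Hence every $z\in\mathcal P_\theta$ admits a $v\in[-1,1]^k$ with $G\psi_\theta(z,v)=0$.

**Step 3: the instance.** Let $a_j$ be the point nearest to $U_jz$ in the ball of radius $\theta^j$ about $0$. Define
$$\phi(\theta,z,v)=-\sum_{j=0}^J|U_jz-a_j|-\Big|G\big(v,(\theta^{-j}a_ja_j^{\mathsf T})_{j=0}^J\big)\Big|.$$
Here $\theta^0=1$, and at $\theta=0$ the matrices with $j\ge1$ are read as zero. Projection onto a ball is jointly Lipschitz in the point and the radius. Also, $(t,a)\mapsto aa^{\mathsf T}/t$ is Lipschitz on the cone $|a|\le t$. So $\phi$ is admissible by Proposition 1.

By Step 2, $\phi$ vanishes at some point above each $z\in\mathcal P_\theta$. Thus, if a collection of cuts serves $\operatorname{dom}\phi$, their sets $\mathcal Z_{\omega,\theta}$ cover $\mathcal P_\theta$.

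Fix a valid cut and drop the subscripts. On $\mathcal Y$ we have $\phi\ge-\varepsilon$, so $|U_jz-a_j|\le\varepsilon\le\theta^j$. Replacing $a_j$ by $U_jz$ therefore changes $\theta^{-j}a_ja_j^{\mathsf T}$ by at most $3\varepsilon$. It follows that $|G\xi|\le C\varepsilon$ for all $\xi\in\mathcal C$. With (5), this gives
$$\varrho\le C\varepsilon.\tag{6}$$

**Step 4: discs must align with the directions.** We claim that there is $C_1$, independent of $\Lambda$, such that the direction $T$ of every $(\Lambda,\delta)$-disc of $\mathcal Z$ satisfies
$$\sigma_{r+1}(U_j|T)\le C_1/\Lambda\qquad\text{whenever }\delta\ge\delta_j.\tag{7}$$

Suppose $\sigma=\sigma_{r+1}(U_j|T)>0$. Let $\Pi$ have the first $r+1$ left singular vectors of $U_j|T$ as its rows. The image of the disc under $\Pi U_j$ contains a ball of radius $\sigma\Lambda\delta$ in $\mathbb R^{r+1}$. Every point of this ball is within $C\delta$ of $\Pi U_j\mathcal Z$.

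All norms on quadratic polynomials in $r+1$ variables are equivalent. Rescaling to the unit ball therefore shows two things:

- The supremum of $|\xi^{\mathsf T}A\xi|$ on our ball is at least $c|A|(\sigma\Lambda\delta)^2$.
- Moving a point of the ball by $C\delta$ changes $\xi^{\mathsf T}A\xi$ by at most half this supremum, provided $\sigma\Lambda$ exceeds a fixed constant.

If $\sigma\Lambda$ is below that constant, we are done. Otherwise,
$$\sup_{\xi\in\Pi U_j\mathcal Z}\theta^{-j}|\xi^{\mathsf T}A\xi|\ge c(\sigma\Lambda)^2\varepsilon\,|A|\qquad\text{for all }A\in\mathcal S^{r+1}.$$

Consider the linear map that sends a lifted vector with $j$-th matrix component $B$ to $\Pi B\Pi^{\mathsf T}$. It has norm at most $1$. The last inequality bounds the support function of the image of $\mathcal C$ from below. So this image contains the centred ball of radius $\varrho'=c(\sigma\Lambda)^2\varepsilon$ in $\mathcal S^{r+1}$.

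Choose preimages $\xi_1,\dots,\xi_D\in\mathcal C$ of $\varrho'$ times an orthonormal basis. Then $|\sum_i\alpha_i\xi_i|\ge\varrho'\|\alpha\|_1/\sqrt D$ for all $\alpha$. Hence the convex hull of the $\pm\xi_i$ contains a centred $D$-dimensional ball of radius $\varrho'/\sqrt D$. Now (6) bounds $\sigma\Lambda$, which proves (7).

**Step 5: counting.** Fix a large $\Lambda$ with $C_1/\Lambda\le\eta$ and $\Lambda>\sqrt n+1$. By (7) and Step 1,
$$\sum_{j=1}^J\ell_j\le Jr+\frac{M+2}{b-r}.$$
We also have $\ell_0\le(J+1)r$. Otherwise, applying (7) to $T_0$ for all $j=0,\dots,J$ would give a unit vector $h$ with $|U_jh|\le C_1/\Lambda$ for all $j$. For large $\Lambda$ this contradicts the invertibility of $U$.

For $l=1,\dots,n$, let $t_l=\min\{\delta_j:\ell_j<l\}$, with $t_l=1$ if there is no such $j$. This sequence is nonincreasing, and $\mathcal Z$ has no $l$-dimensional $(\Lambda,t_l)$-disc. Since $\delta_j=\varepsilon^{1-(J-j)/(2J)}$, we have $t_l\le\varepsilon^{1-e_l}$, where
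$$e_l=\frac{\#\{j\ge1:\ell_j\ge l\}}{2J}+\frac12\mathbf 1[\ell_0\ge l].$$
Proposition 4 now yields
$$\operatorname{vol}\mathcal Z\le C\varepsilon^{\,n-\frac1{2J}\sum_{j\ge1}\ell_j-\frac12\ell_0}.$$
Covering $\mathcal P_\theta$ thus takes at least $c\,\varepsilon^{-(d-\Delta)}$ cuts, where
$$\Delta=1+k+\frac{b(J+1)}2+\frac{M+2}{2J(b-r)}+\frac{(J+2)r}2.$$
Use $J\le2M^{1/10}$ and $r\le2M^{3/10}$. The five terms are then at most $1$, $5M^{2/5}$, $\frac12\sqrt M+5M^{2/5}$, $\frac12\sqrt M+1$ and $4M^{2/5}$, respectively. Hence $\Delta\le\sqrt M+16M^{2/5}$. ∎

## 4 Matching upper bounds

### 4.1 Affine approximations via Lipschitz stratifications

Rounding a matrix up into a subspace $\mathcal W$ has a cost that depends on its whole spectrum. We therefore need to know how often each spectrum occurs.

**Proposition 9.** *Let $\phi$ be admissible. For every $\varepsilon\in(0,1/2]$ there is a finite list of triples $(x_p,g_p,H_p)$, with $g_p$ affine and $H_p\succ0$, such that:*

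1. *$|\phi(x)-g_p(x)|\le C(\varepsilon+|x-x_p|_{H_p}^2)$ on all of $\operatorname{dom}\phi$.*
2. *The ellipsoids $\mathcal E_p=\{x:|x-x_p|_{H_p}^2\le C\varepsilon\}$ cover $\operatorname{dom}\phi$.*
3. *Each triple has a type $(t_1,\dots,t_d)$, with $C\ge t_1\ge\dots\ge t_d$ and $t_j\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. The eigenvalues of $H_p$ are comparable to $1/t_1,\dots,1/t_d$. Each type occurs at most $C\prod_j\sqrt{t_j/\varepsilon}$ times.*

*Proof.* Extend $\phi$ to $\mathbb R^d$ by $\min_z\{\phi(z)+L|x-z|\}$, where $L$ is a Lipschitz constant. Let $\Gamma\subseteq\mathbb R^{d+1}$ be its graph over a cube containing the original domain. Stratify $\Gamma$ by Theorem 5.

Tangent vectors $(u,u_0)$ of strata satisfy $|u_0|\le L|u|$. No regular curve in the cube passes through a vertex, so the points above the vertices lie in $S^0$. Thus $S^0\neq\emptyset$. Call the points of $\Gamma\setminus S^{d-1}$ *regular*; they are dense in $\Gamma$. For $p\in\mathbb R^{d+1}$ and $j=1,\dots,d+1$, put
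$$\delta_j(p)=\operatorname{dist}(p,S^{j-1}),\qquad\tau_j(p)=\varepsilon+\delta_j(p).$$
Both sequences are nonincreasing in $j$. In Steps 1–3 we fix a regular $p$ and omit it as an argument.

**Step 1: a frame.** We claim that for each $j\le d$ there is a subspace $E_j\subseteq T_p$, of dimension at least $j$, whose unit vectors extend to tangent fields with Lipschitz constant $C/\delta_j$. We use downward induction.

Suppose $\delta_{j+1}\le c\delta_j$ for a small fixed $c$. This always holds for $j=d$. A point $a\in S^j$ nearest to $p$ then has distance at least $\delta_j/2$ from $S^{j-1}$. Extend each vector of an orthonormal basis of $T_a$ by zero on $S^{j-1}$, and then to $\Gamma$ by Theorem 5. Every linear combination $V$ of these fields has Lipschitz constant at most $C|V(a)|/\delta_j$. For small $c$ this gives $|V(p)|\ge|V(a)|/2$, so the values $V(p)$ form the required space. If instead $\delta_{j+1}>c\delta_j$, take $E_j=E_{j+1}$.

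Choose successively orthonormal vectors $v_j\in E_j$, with corresponding fields $V_j$. Projecting their values onto the unit ball, we may assume $|V_j|\le1$. Let $v_{d+1}$ be a unit normal to $T_p$. For $h=\sum_{j\le d+1}h_jv_j$ define
$$\|h\|_p^2=\sum_{j\le d+1}h_j^2/\tau_j.$$

**Step 2: a Taylor estimate.** Let $k\le d$ be the number of indices with $\delta_j\ge\varepsilon$. For $j\le k$, the field $V_j$ is $C/\tau_j$-Lipschitz. Let $\Phi_j$ be its flow for time $h_j$, and put $\Phi=\Phi_1\circ\dots\circ\Phi_k$.

While following $V_j$, the trajectory from $p$ stays within $\sum_{i\ge j}|h_i|\le C\sqrt{\tau_j}\|h\|_p$ of $p$. Its displacement during this stage thus differs from $h_jv_j$ by at most $C\|h\|_p^2$. For $j>k$ we have $|h_j|\le\sqrt{2\varepsilon}\|h\|_p$. Hence, for all $h$,
$$|\Phi(p)-p-h|\le C(\varepsilon+\|h\|_p^2).\tag{8}$$

**Step 3: slow variation.** Let $\mathcal B_p=\{p':\|p'-p\|_p^2\le\varepsilon\}$. For any $p'\in\mathbb R^{d+1}$ define the norm
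$$[u]_{p'}=\sup_{a\in\Gamma}\frac{\operatorname{dist}(u,T_a)}{\sqrt{\varepsilon+|a-p'|}}.$$
We claim that
$$p'\in\mathcal B_p\quad\Longrightarrow\quad\tau_j(p')\asymp\tau_j\text{ for all }j,\quad\text{and}\quad[\,\cdot\,]_{p'}\asymp\|\cdot\|_p.\tag{9}$$

Take $h=p'-p$ in Step 2, so that $|h_j|\le\sqrt{\varepsilon\tau_j}$. By Gronwall's inequality, $\Phi_j^{\pm1}-\mathrm{id}$ is $C\sqrt{\varepsilon/\tau_j}$-Lipschitz. Thus $\Phi$ is a $C$-bi-Lipschitz bijection of $\Gamma$ that preserves the strata. By (8), $|\Phi(p)-p'|\le C\varepsilon$. Therefore, for $a\in\Gamma$,
$$\rho:=\varepsilon+|a-p|\ \asymp\ \varepsilon+|\Phi(a)-p'|.$$
This proves the first part of (9).

Next we show that
$$\operatorname{dist}(v_j,T_{\Phi(a)})\le C\sqrt{\rho/\tau_j}.\tag{10}$$
This is trivial if $j>k$ or $\rho\ge\tau_j$. Otherwise let $a'=\Phi_{j+1}\circ\dots\circ\Phi_k(a)$. Then $|a'-p|\le\rho+C\sqrt{\varepsilon\tau_j}$, so $|V_j(a')-v_j|\le C\sqrt{\rho/\tau_j}$.

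The map $\Phi_1\circ\dots\circ\Phi_j$ differs from the identity by a $C\sqrt{\varepsilon/\tau_j}$-Lipschitz map. Apply it to a curve in the stratum that passes through $a'$ with velocity $V_j(a')$. Any limit of difference quotients of the image curve at $\Phi(a)$ lies in $T_{\Phi(a)}$, and is within $C\sqrt{\varepsilon/\tau_j}$ of $V_j(a')$. This proves (10), and hence $[\,\cdot\,]_{p'}\le C\|\cdot\|_p$.

For the converse, take $a\in S^{j-1}$ nearest to $p'$. The unit ball of $[\,\cdot\,]_{p'}$ lies within $\sqrt{\tau_j(p')}$ of $T_a$, and $\dim T_a\le j-1$. So the $j$-th longest semiaxis of its John ellipsoid is at most $C\sqrt{\tau_j}$. This ellipsoid contains a fixed multiple of the unit ball of $\|\cdot\|_p$, and has at most $C$ times its volume. It is therefore contained in a fixed multiple of that ball, which completes the proof of (9).

**Step 4: covering.** Take a maximal set of regular points $p$ whose ellipsoids $\mathcal B_p$ are disjoint. It is finite, since each $\mathcal B_p$ contains a ball of radius $\varepsilon$ about $p$.

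For any regular $a$, the set $\mathcal B_a$ meets a selected $\mathcal B_p$. Applying (9) at a common point gives $\|\cdot\|_a\asymp\|\cdot\|_p$, and so $\|a-p\|_p^2\le C\varepsilon$. By density, every $a\in\Gamma$ satisfies this for some selected $p$.

Define the type of $p$ by $t_j\le\tau_j(p)<2t_j$. By (9) and Proposition 3 in $\mathbb R^{d+1}$, the selected ellipsoids of one type lie in a set of volume at most $C\varepsilon\prod_{j\le d}t_j$. Each has volume comparable to $\varepsilon\prod_{j\le d}\sqrt{\varepsilon t_j}$. This gives the count in statement 3.

Finally, write $p=(x_p,\phi(x_p))$. Let $g_p$ be the affine function with graph $p+T_p$, and define $H_p$ by
$$|x-x_p|_{H_p}=\|(x,g_p(x))-p\|_p.$$
Since $|\nabla g_p|\le L$, the eigenvalues of $H_p$ are as claimed. Statement 1 follows from (8), because $\Phi(p)\in\Gamma$ and $\phi$ is Lipschitz.

If $a=(x,\phi(x))$ satisfies $\|a-p\|_p^2\le C\varepsilon$, the normal component of $a-p$ is $O(\varepsilon)$. So $|\phi(x)-g_p(x)|\le C\varepsilon$. As $\|u\|_p^2\le|u|^2/\varepsilon$ for all $u$, we get $|x-x_p|_{H_p}^2\le C\varepsilon$. This is statement 2. ∎

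### 4.2 Quadratic cuts via Hermitian aggregation

For an integer $1\le s\le d/2$, put
$$R=\begin{pmatrix}0&-I_s\\ I_s&0\end{pmatrix},\qquad\mathcal W_s=\{A\oplus\operatorname{Tr}(A)I_{d-2s}:\ A\in\mathcal S^{2s},\ R^{\mathsf T}AR=A\}.$$
The blocks $A$ are the real forms of the Hermitian $s\times s$ matrices, so $\dim\mathcal W_s=s^2$. This space contains a positive definite matrix, so its linking equations (3) are exact.

**Theorem 10.** *For every admissible $\phi$ and every integer $1\le s\le d/2$ there is $C$ such that*
$$N_{\mathcal Q(\mathcal W_s)}(\phi,\varepsilon)\le C\varepsilon^{-(d-s)}\log^s(1/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1/2].$$

*Proof.* Take a triple from Proposition 9. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H=H_p$, and let $H_{11}$ be its leading block of order $2s$. With $e$ a top unit eigenvector of $H_{11}$, put
$$B=H_{11}+\lambda_1ee^{\mathsf T},\qquad A=B+R^{\mathsf T}BR,\qquad\widehat H=2\big(A\oplus\operatorname{Tr}(A)I_{d-2s}\big)\in\mathcal W_s.$$
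A positive semidefinite matrix with two diagonal blocks is dominated by twice its block diagonal. Since $A\succeq H_{11}$ and $\operatorname{Tr}A\ge\lambda_1$, we obtain $\widehat H\succeq H$.

Interlacing gives $\lambda_i(B)\le2\lambda_i$. Weyl's inequality then gives $\lambda_{2i}(A)\le\lambda_{2i-1}(A)\le4\lambda_i$. Hence
$$\sqrt{\det\widehat H}\le C\lambda_1^{d/2-s}\lambda_1\cdots\lambda_s\le C\varepsilon^{s-d/2}\prod_{j>d-s}t_j^{-1}.\tag{11}$$

Choose a maximal set of points $x'\in\mathcal E_p$ with mutual $\widehat H$-distances greater than $\sqrt\varepsilon$. By comparison of volumes, there are at most $C(\det\widehat H/\det H)^{1/2}$ of them. For each, define
$$q(x)=g_p(x)-C'\big(\varepsilon+|x-x'|_{\widehat H}^2\big).$$
We have $|x-x_p|_H^2\le2|x-x'|_{\widehat H}^2+C\varepsilon$, so $q$ is valid for a large fixed $C'$. At each point of $\mathcal E_p\cap\operatorname{dom}\phi$, one of these cuts has error at most $C\varepsilon$.

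By Proposition 9 and (11), the triples of one type contribute at most
$$C\prod_j\sqrt{t_j/\varepsilon}\cdot\prod_j\sqrt{t_j}\cdot\sqrt{\det\widehat H}\ \le\ C\varepsilon^{s-d}\,t_1\cdots t_{d-s}$$
cuts. The sums over $t_1,\dots,t_{d-s}$ are bounded geometric sums. Each remaining $t_j$ takes $O(\log(1/\varepsilon))$ values. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

## 5 Applications to the design of cuts

The bounds combine into the square-root law.

**Theorem 11.** *For $1\le m\le d^2/4$,*
$$\lfloor\sqrt m\rfloor\ \le\ \sup_{1\le\dim\mathcal W\le m}\operatorname{sav}\big(\mathcal Q(\mathcal W)\big)\ \le\ \sqrt m+\tfrac12.$$
*For $d+2\le M\le d^2/4$, the supremum over all families with $M$ parameters satisfies*
$$\lfloor\sqrt{M-d-1}\rfloor\ \le\ \sup_{\mathcal Q}\operatorname{sav}(\mathcal Q)\ \le\ \sqrt M+16M^{2/5}.$$
*In this range, as $M/d\to\infty$, the optimal saving is $(1+o(1))\sqrt M$, and quadratic cuts attain it asymptotically.*

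*Proof.* The upper estimates are Theorems 7 and 8. The lower estimates follow from Theorem 10 with $s=\lfloor\sqrt m\rfloor$ and $s=\lfloor\sqrt{M-d-1}\rfloor$. ∎

**Example 2.** For $d\ge4$, the four equations of $\mathcal W_2$ save at least $2$. By Example 1, they outperform all $d$ diagonal equations in the worst case. A budget of $d$ equations, spent on $\mathcal W_{\lfloor\sqrt d\rfloor}$, saves at least $\lfloor\sqrt d\rfloor$.

**Example 3.** Each of the following families has $O(d)$ parameters:

- reverse norm cuts and augmented Lagrangian cuts with the $\ell_1$ norm [1];
- ReLU Lagrangian cuts [3];
- quadratics whose Hessian is diagonal plus a matrix of bounded rank;
- affine bounds on axis-parallel boxes, extended by $-\infty$, as used in spatial branching.

By Theorem 8, each needs $\varepsilon^{-(d-O(\sqrt d))}$ cuts on some admissible function. The same holds for their union, since a finite union does not increase the dimension.

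*Remark.* The lower bounds also apply to Benders-type schemes for (1), however they choose their cuts from the family. Take $f_0=-\phi$ and $\mathcal F_0=\operatorname{dom}\phi$. The master problem is then $\varepsilon$-accurate exactly when the cuts serve the whole domain. In Theorem 7 this $f_0$ is convex and piecewise linear. These instances are degenerate, and a problem with an isolated minimizer may need far fewer cuts.

## Conclusion and future research

For Lipschitz value functions of compact QCQPs, a single linking equation gives exactness, but the number of equations limits the rate of approximation. In the ranges of Theorem 11, the best saving grows like the square root of the number of parameters, and nonquadratic semialgebraic cuts improve it by lower-order terms at most.

We have not determined the optimal saving of general families when $M$ is comparable to $d$, nor whether the term $M^{2/5}$ is needed. Also, Theorem 10 is an existence statement. It remains open whether a separation routine for the copositive dual can attain its rate.
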